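# Robust Monopoly Pricing under Regret: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Bergemann and Schlag's characterization of minimax regret pricing with valuations in $[0,1]$. It covers complete uncertainty and small contamination neighborhoods of a model distribution. In the latter case we assume a unique optimal price $p_0\ne\frac12$ and, if $p_0>\frac12$, that profit is nondecreasing up to $p_0$.

All the saddlepoints follow from one cancellation: on an interval where the price has density $1/p$, demand drops out of regret. The linear growth of regret then follows from two inequalities, with no smoothness assumption. If profit has a negative second derivative at $p_0$, one differentiation gives the rate at which the expected price moves toward $\frac12$.

Keywords: Monopoly, Minimax Regret, Contamination, Saddlepoint

JEL Classification: C79, D82

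## 1 Introduction

### 1.1 Motivation

Bergemann & Schlag (2005), henceforth BS, ask how a seller should price if she distrusts her model of demand and minimizes maximal regret. Their main result is stated in five parts, their Propositions 1–5.

- With no information, the seller randomizes with density $1/p$.
- Near a model that is degenerate or has suitably concave profit, she posts a single price if the model's optimal price $p_0$ is below $\frac12$. If it is above $\frac12$, she randomizes at and just below $p_0$.
- Regret initially grows linearly in the size $\varepsilon$ of the neighborhood. With smooth profit, the expected price moves toward $\frac12$ at a rate inverse to the curvature.

We prove all five parts, under hypotheses implied by theirs. The proof is simpler in two respects.

First, BS check four pairs of strategies for small uncertainty, each by its own argument. We write regret in terms of the demand curve. Nature's problem then reduces to the choice of one number, the mass it puts on the highest valuation, and regret is linear in that number. A single inequality verifies all four pairs.

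Second, the longest computation in their proof differentiates minimax regret when $p_0>\frac12$. It starts from an explicit formula, passes through a cutoff whose derivative in $\varepsilon$ is unbounded, and resolves several indeterminate limits. We replace that computation by an upper and a lower bound that agree to first order.

For complete uncertainty the known proofs are already brief, and the gain is small: the equal-revenue demand never has to be integrated, and valuations need not be split into cases.

Section 2 presents the model. Section 3 proves Proposition 1 of BS, and Section 4 proves their Propositions 2–5. Section 5 is not needed for the main result. It applies the same construction to their Propositions 6 and 7 on interim regret. We do not treat their side results for a seller who is forbidden to randomize.

### 1.2 Related Literature

The results, the form of the optimal strategies, and the use of saddlepoints are due to BS. The case of complete uncertainty was published in Bergemann & Schlag (2008). Hartline (2026, Proposition 2.3) gives a compact proof of it when the lowest valuation does not bind. Bergemann & Schlag (2011) study Prohorov neighborhoods, which pose a different problem. For contamination neighborhoods we know of no proof other than that of BS.

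Our ingredients have precedents. Anunrojwong, Balseiro & Besbes (2022) write the regret of an auction as a functional of the distribution function and optimize it pointwise. Chen, Hu & Wang (2021) construct worst case demands geometrically from iso-revenue curves, for maximin revenue and other ambiguity sets. The objective (3) below is the criterion of Hodges & Lehmann (1952), and the bounds (7) are the usual envelope argument, as in Milgrom & Segal (2002). Our contribution is the one-parameter construction in Lemma 1 and the shorter derivation it permits. No proof below relies on a result from these papers or from BS.

## 2 Model

### 2.1 Regret

A seller with zero cost faces a buyer whose valuation $v\in[0,1]$ has distribution $F$. Demand and profit are
$$D_F(p)=\Pr\nolimits_F(v\ge p),\qquad \pi(p,F)=pD_F(p).$$
The demand curves on $[0,1]$ are exactly the nonnegative, nonincreasing, left-continuous functions with $D(0)=1$. Profit is therefore left-continuous and upper semicontinuous, and attains its maximum.

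The seller draws a price $\tilde p\geq 0$ from a distribution $\Phi$. Her regret is the expected valuation less her expected profit. Since the expected valuation is the area under the demand curve,
$$r(\Phi,F)=\int_0^1D_F(p)\,dp-\int D_F(p)\,p\,d\Phi(p).\tag{1}$$
**On any interval where $\Phi$ has density $1/p$, the two integrals cancel.**

Nature chooses $F$ from a given set, and minimax regret is $\bar r=\inf_\Phi\sup_Fr(\Phi,F)$. A pair $(\Phi^*,F^*)$ is a *saddlepoint* if
$$r(\Phi^*,F)\le r(\Phi^*,F^*)\le r(\Phi,F^*)\quad\text{for all }\Phi\text{ and all admissible }F.\tag{2}$$
Each side can then guarantee the middle term. Hence that term is $\bar r$, the policy $\Phi^*$ attains minimax regret, and $F^*$ is a *worst case demand*, meaning that it maximizes $\inf_\Phi r(\Phi,F)$. The second inequality in (2) says that $\Phi^*$ uses only prices that maximize profit against $F^*$.

### 2.2 Neighborhoods

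Under *large uncertainty*, nature may choose any distribution on $[\underline v,1]$, where $0\le\underline v<1$.

Under *small uncertainty*, a model $F_0$ and a weight $\varepsilon\in(0,1)$ are given. Nature chooses $F=(1-\varepsilon)F_0+\varepsilon G$, where the contamination $G$ is any distribution on $[0,1]$. By linearity,
$$\bar r(\varepsilon)=\inf_\Phi\Big\{(1-\varepsilon)\,r(\Phi,F_0)+\varepsilon\sup_Gr(\Phi,G)\Big\}.\tag{3}$$
We write $\delta_v$ for the point mass at $v$, and put
$$\pi(p)=\pi(p,F_0),\qquad\psi(p)=(1-\varepsilon)\pi(p),\qquad\varphi(p)=\psi(p)+\varepsilon p,\qquad\lambda=\frac{\varepsilon}{1-\varepsilon}.$$
Thus $\psi$ and $\varphi$ are the lowest and highest profit curves in the neighborhood.

## 3 Large Uncertainty

Let $\kappa=\max\{1/e,\underline v\}$ and $w=1+\ln\kappa$.

**Proposition 1 (Large Uncertainty)**
*Let $\Phi^*$ have density $1/p$ on $[\kappa,1]$ and mass $w$ at $\kappa$. Let $F^*$ have density $\kappa/v^2$ on $[\kappa,1)$ and mass $\kappa$ at $1$. Then $(\Phi^*,F^*)$ is a saddlepoint, and*
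$$\bar r=-\kappa\ln\kappa=1-\mathbb E[\tilde p].$$

**Proof.** Profit against $F^*$ is $\min\{p,\kappa\}$ on $[0,1]$, so every price in $[\kappa,1]$ is optimal. For admissible $F$, either $w=0$ or $D_F(\kappa)=1$. Hence (1) gives
$$r(\Phi^*,F)=\int_0^\kappa D_F(p)\,dp-w\kappa\ \le\ \kappa-w\kappa=-\kappa\ln\kappa .$$
Equality holds for every $F$ on $[\kappa,1]$. This includes $F^*$, and also $\delta_1$, against which regret is $1-\mathbb E[\tilde p]$. ■

## 4 Small Uncertainty

### 4.1 Saddlepoint

In Section 3 nature made the top of the profit curve flat, and the seller used density $1/p$ on the flat part. We now do the same inside a neighborhood.

Fix $\eta\in[0,\varepsilon]$, the mass that nature will add at $v=1$, and let
$$t=\max_{p\in[0,1]}\{\psi(p)+\eta p\}.$$
We assume $t>0$, which holds unless $\pi\equiv0$ and $\eta=0$. Let $c$ be the smallest maximizer, and let $a$ be the smallest price with $\varphi(a)\ge t$. Then $0<a\le c$, and $\varphi(a)=t$ by left-continuity. The function
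$$h(p)=\frac{t-\psi(p)}{p}$$
is the extra demand needed to lift profit to $t$. It satisfies $h(a)=\varepsilon$ and $h(c)=\eta$.

If $h$ is nonincreasing on $[a,c]$, the first row of the following table defines a contamination $G^\eta$. The second row is the profit under $F^\eta=(1-\varepsilon)F_0+\varepsilon G^\eta$.

| | $0\le p\le a$ | $a\le p\le c$ | $c\le p\le1$ |
|---|---|---|---|
| $\varepsilon D_{G^\eta}(p)$ | $\varepsilon$ | $h(p)$ | $\eta$ |
| $\pi(p,F^\eta)$ | $\varphi(p)\le t$ | $t$ | $\psi(p)+\eta p\le t$ |

Let $\Phi^\eta$ have density $1/p$ on $[a,c)$ and the remaining mass $w=1-\ln(c/a)$ at $c$. Finally, put
$$s=1-c-wc.$$

**Lemma 1 (Saddlepoint)**
*Suppose that $h$ is nonincreasing on $[a,c]$ and that one of the following holds:*

*(i) $\eta=0$ and $s\le0$; (ii) $s=0$; (iii) $\eta=\varepsilon$ and $s\ge0$.*

*Then $(\Phi^\eta,F^\eta)$ is a saddlepoint, and*
$$\bar r=(1-\varepsilon)\,r(\Phi^\eta,F_0)+\varepsilon m,\qquad m=a+\max\{s,0\}.\tag{4}$$

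**Proof.** The mass $w$ is nonnegative, because $s\le0$ gives $wc\ge1-c$, while $\eta=\varepsilon$ gives $a=c$ and $w=1$. By the table, every price in $[a,c]$ is optimal against $F^\eta$. By (1), every contamination $G$ satisfies
$$r(\Phi^\eta,G)=\int_0^aD_G+\int_c^1D_G-wc\,D_G(c)\ \le\ a+s\,D_G(c)\ \le\ m.$$
Both inequalities are equalities for $G^\eta$, whose demand is $1$ on $[0,a]$ and $\eta/\varepsilon$ on $[c,1]$. ■

The two regimes found by BS are the endpoints $\eta=\varepsilon$ and $\eta=0$.

**Proposition 2 (Small Uncertainty)**
*Let $\pi$ have a unique maximizer $p_0$.*

1. *(Low price.) Let $p^*$ be the smallest maximizer of $\varphi$ on $[0,1]$. If $p^*\le\frac12$, then the price $p^*$ and the demand $(1-\varepsilon)F_0+\varepsilon\delta_1$ form a saddlepoint. If $p_0<\frac12$, then $0<p^*<\frac12$ for all small $\varepsilon$.*

2. *(High price.) Let $\pi$ be nondecreasing on $[0,p_0]$. There is a unique $a\in(0,p_0)$ with*
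$$\frac{\pi(p_0)-\pi(a)}{a}=\lambda.\tag{5}$$
*Suppose that*
$$a\ge p_0\,e^{-2+1/p_0},\tag{6}$$
*which holds for all small $\varepsilon$ if $p_0>\frac12$. Then the policy with density $1/p$ on $[a,p_0)$ and mass $1+\ln(a/p_0)$ at $p_0$ forms a saddlepoint with*
$$F^*(v)=\begin{cases}(1-\varepsilon)F_0(v),&v<a,\\ 1-(1-\varepsilon)\pi(p_0)/v,&a\le v<p_0,\\ (1-\varepsilon)F_0(v)+\varepsilon,&v\ge p_0.\end{cases}$$

**Proof.** (1.) Take $\eta=\varepsilon$. Then $a=c=p^*$ and $s=1-2p^*\ge0$. Lemma 1 applies, with $m=1-p^*$.

(2.) Take $\eta=0$. Then $c=p_0$, and $h(p)=(1-\varepsilon)(\pi(p_0)-\pi(p))/p$ is strictly decreasing on $(0,p_0]$. The equation $h(a)=\varepsilon$ is (5), and the inequality $s\le0$ is (6). Lemma 1 applies, with $m=a$.

In both cases $\varphi(a)=t\ge\psi(p_0)$, so $\pi(a)\ge\pi(p_0)-\lambda$. Since $\pi$ is upper semicontinuous with a unique maximizer, $a\to p_0$ as $\varepsilon\to0$. This proves the two claims about small $\varepsilon$. ■

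A strictly concave $\pi$ increases up to its maximizer. Proposition 2 therefore contains Propositions 3(1) and 4 of BS.

### 4.2 Near Certainty

Proposition 2 of BS is the special case of a point mass.

**Corollary 1 (Near Certainty)**
*Let $F_0=\delta_{v_0}$.*

1. *If $\varepsilon<v_0\le\frac12$, the price $v_0$ and the contamination $\delta_1$ give a saddlepoint, and $\bar r=\varepsilon(1-v_0)$.*

2. *If $v_0>\frac12$ and $\varepsilon\le1-e^{-2+1/v_0}$, put $a=(1-\varepsilon)v_0$. The policy with density $1/p$ on $[a,v_0)$ and mass $1+\ln(1-\varepsilon)$ at $v_0$ forms a saddlepoint with the demand that has density $a/v^2$ on $[a,v_0)$ and mass $1-\varepsilon$ at $v_0$. Moreover,*
$$\mathbb E[\tilde p]=(1+\varepsilon+\ln(1-\varepsilon))v_0,\qquad\bar r=-(1-\varepsilon)v_0\ln(1-\varepsilon).$$
*In particular, $\frac{d}{d\varepsilon}\mathbb E[\tilde p]=-\lambda v_0$ and $\bar r'(0)=v_0$.*

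**Proof.** Here $\varphi(p)=p$ for $p\le v_0$, and $\varphi(p)=\varepsilon p$ for $p>v_0$. Thus $p^*=v_0$ in the first case, and (5) gives $a=(1-\varepsilon)v_0$ in the second. Apply Proposition 2. The formulas follow from $\mathbb E[\tilde p]=v_0-a+wv_0$ and from (4) with $r(\Phi^\eta,F_0)=v_0-\mathbb E[\tilde p]$. ■

The density displayed by BS in the second case is that of the contamination, namely $a/(\varepsilon v^2)$.

### 4.3 Increasing Uncertainty

It remains to prove Propositions 3(2) and 5 of BS. Derivatives at $\varepsilon=0$ are taken from the right.

**Proposition 3 (Regret and Price)**
*Let $\pi$ have a unique maximizer $p_0$. Suppose that either $p_0<\frac12$, or $p_0>\frac12$ and $\pi$ is nondecreasing on $[0,p_0]$. Consider the policies of Proposition 2.*

1. *Minimax regret is strictly increasing for small $\varepsilon$, and*
$$\bar r'(0)=\max\{p_0,1-p_0\}-r(p_0,F_0)>0.$$

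2. *If $p_0>\frac12$, the expected price is strictly decreasing in $\varepsilon$ as long as (6) holds.*

3. *Suppose also that $p_0<1$, that $\pi$ is differentiable near $p_0$, and that $\pi''(p_0)<0$. Then*
$$\frac{dp^*}{d\varepsilon}\Big|_{\varepsilon=0}=-\frac1{\pi''(p_0)}\quad\text{if }p_0<\tfrac12,\qquad\lim_{\varepsilon\to0}\frac{d\,\mathbb E[\tilde p]}{d\varepsilon}=\frac1{\pi''(p_0)}\quad\text{if }p_0>\tfrac12.$$

**Proof.** (1.) Put $r_0=r(p_0,F_0)=\bar r(0)$ and $m_0=\max\{p_0,1-p_0\}$. No policy has regret below $r_0$ against $F_0$, and the price $p_0$ has regret at most $m_0$ against every valuation. Hence (4) and (3) give
$$(1-\varepsilon)r_0+\varepsilon m\ \le\ \bar r(\varepsilon)\ \le\ (1-\varepsilon)r_0+\varepsilon m_0.\tag{7}$$
The proof of Proposition 2 shows that $m\to m_0$, so $\bar r'(0)=m_0-r_0$.

The regret of $p_0$ against a valuation $v$ is strictly below $m_0$ unless $p_0<\frac12$ and $v=1$. Since $p_0<\frac12$ excludes $F_0=\delta_1$, we have $r_0<m_0$. Finally, $\bar r$ is concave by (3), so its positive derivative at $0$ makes it strictly increasing near $0$.

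(2.) The expected price is $2p_0-a+p_0\ln(a/p_0)$. Its derivative in $a$ is $(p_0-a)/a>0$, and $a$ is strictly decreasing in $\varepsilon$ by (5).

(3.) We have $\pi'(p_0)=0$. Since $\lambda/\varepsilon$ and $d\lambda/d\varepsilon$ both tend to $1$, we may use $\lambda$ in place of $\varepsilon$.

If $p_0<\frac12$, the first order condition is $\pi'(p^*)=-\lambda$, so
$$\frac{p^*-p_0}{\lambda}=-\frac{p^*-p_0}{\pi'(p^*)}\ \to\ -\frac1{\pi''(p_0)}.$$
If $p_0>\frac12$, then (5) gives $d\lambda/da=-(\pi'(a)+\lambda)/a<0$. It also gives $\lambda=o(p_0-a)$, because $\pi'(p_0)=0$. Therefore
$$\frac{d\,\mathbb E[\tilde p]}{d\lambda}=\frac{a-p_0}{\pi'(a)+\lambda}\ \to\ \frac1{\pi''(p_0)}.\qquad■$$

This completes the proof of the main result. The price formulas of BS presuppose that $\pi''(p_0)$ exists and is nonzero. If it is zero, the last two quotients keep their signs and tend to $+\infty$ and $-\infty$ respectively.

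**Remark 1 (Intermediate Uncertainty)**
If $\pi$ is strictly concave on $[0,1]$, Lemma 1 solves the problem for every $\varepsilon\in(0,1)$.

To see that $h$ is nonincreasing, take $a\le p<q\le c$ and put $x=h(p)\ge\eta$. The concave function $y\mapsto\psi(y)+xy$ is at least $t$ at $p$ and at $c$, and hence at $q$. This says that $h(q)\le x$.

Next, the maximum $t$ and its unique maximizer $c$ are continuous in $\eta$. So is $a$, which is obtained by inverting the strictly increasing branch of $\varphi$ at $t$. Thus $s$ is continuous in $\eta$. If (i) and (iii) both fail, then $s$ changes sign on $[0,\varepsilon]$, and (ii) holds for some $\eta$.

## 5 Interim Regret

BS also consider the weaker criterion
$$R(\Phi,F)=\max_p\pi(p,F)-\int\pi(p,F)\,d\Phi(p),$$
with minimax value $\bar R$. The demands $F^\eta$ serve here as well. Only the seller's density changes.

### 5.1 Saddlepoint

Let $p_0$ maximize $\pi$. The best profit against the contamination $\delta_v$ is the nondecreasing function
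$$b(v)=\max\Big\{\psi(p_0),\ \max_{p\le v}\varphi(p)\Big\}.$$
Following BS, define $R_L$ by replacing $\max_p\pi(p,F)$ in $R$ with $\int b\,dG$. Then $R\le R_L$, with equality when $G$ is a point mass, and $R_L$ is linear in $G$. The two criteria thus have the same supremum over $G$. It therefore suffices to find a saddlepoint of $R_L$.

In both cases below $b$ is Lipschitz, so $\int b\,dG=b(0)+\int_0^1b'D_G$. Give $\Phi$ density $b'(p)/(\varepsilon p)$ on $[a,c)$ and the remaining mass $w$ at $c$, and put
$$\sigma=b(1)-b(c)-\varepsilon wc.$$
The interval $[a,c)$ cancels as before:
$$R_L+\int\psi\,d\Phi=b(0)+\int_0^ab'D_G+\int_c^1b'D_G-\varepsilon wc\,D_G(c)\ \le\ b(a)+\sigma D_G(c),$$
with equality for $G^\eta$. Suppose that $h$ is nonincreasing on $[a,c]$ and that $\sigma=0$, which forces $w\ge0$. Then $(\Phi,F^\eta)$ is a saddlepoint of $R_L$, and $\bar R=b(a)-\int\psi\,d\Phi$.

### 5.2 Small Uncertainty

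**Proposition 4 (Interim Regret)**

1. *Let $F_0=\delta_{v_0}$ and $\varepsilon\le v_0$. The density $1/(\varepsilon p)$ on $[e^{-\varepsilon}v_0,v_0]$ attains minimax interim regret, with $\mathbb E[\tilde p]=v_0(1-e^{-\varepsilon})/\varepsilon$ and $\bar R=v_0-\mathbb E[\tilde p]$.*

2. *Let $\pi$ be continuously differentiable on $[0,1]$ and strictly concave near its unique maximizer $p_0\in(0,1)$. Let $\varepsilon$ be small, and let $z$ maximize $\varphi$. There are $a<p_0<c<z$ such that the policy with density $\varphi'(p)/(\varepsilon p)$ on $[a,c)$ and mass $(\varphi(z)-\varphi(c))/(\varepsilon c)$ at $c$ attains minimax interim regret. A worst case contamination for $R_L$ has density*
$$\frac{\varphi(a)-\psi(v)+v\psi'(v)}{\varepsilon v^2}\quad\text{on }[a,c)$$
*and mass $-\psi'(c)/\varepsilon$ at $1$.*

**Proof.** (1.) Here $b(v)$ is the median of $(1-\varepsilon)v_0$, $v$ and $v_0$. Take $\eta=e^{-\varepsilon}-1+\varepsilon$, so that $0\le\eta\le\varepsilon e^{-\varepsilon}\le v_0e^{-\varepsilon}$. Then $c=v_0$ and $t=a=e^{-\varepsilon}v_0$. The function $h(p)=t/p-(1-\varepsilon)$ is decreasing on $[a,c]$, and $w=\sigma=0$. Finally, $\varepsilon\mathbb E[\tilde p]=v_0-a$, so $\bar R=a-(1-\varepsilon)\mathbb E[\tilde p]=v_0-\mathbb E[\tilde p]$.

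(2.) Choose an open interval $I\subset(0,\min\{1,2p_0\})$ around $p_0$ on which $\pi$ is strictly concave. For small $\varepsilon$ we have $\varphi<\psi(p_0)$ outside $I$, so $a,c,z\in I$ for every $\eta$. By the argument of Remark 1, $h$ is nonincreasing on $[a,c]$, and $a$ and $c$ are continuous in $\eta$.

Since $\psi'(c)=-\eta$ and $\psi'(z)=-\varepsilon$, we have $p_0\le c\le z$. Also $b=\varphi$ on $[a,z]$ and $b(1)=\varphi(z)$. Hence
$$\sigma=\varphi(z)-\varphi(c)-\varepsilon c+c\int_a^c\frac{\varphi'(p)}p\,dp,$$
which is continuous in $\eta$. At $\eta=\varepsilon$ it equals $-\varepsilon z<0$. At $\eta=0$ its last term is at least $\varphi(c)-\varphi(a)=\varepsilon c$, so $\sigma\ge\varphi(z)-\varphi(p_0)>0$. Thus $\sigma=0$ for some $\eta\in(0,\varepsilon)$, and there $p_0<c<z$. The contamination $G^\eta$ has density $-h'/\varepsilon$ and mass $\eta/\varepsilon$ at $1$, as stated.

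Lastly, $\sigma=0$ implies $\varepsilon a\le\varphi(z)-\varphi(a)$. If $a\ge p_0$, then $\varphi'\le\varepsilon$ on $[a,z]$, which gives $z\ge2a\ge2p_0$. This contradicts $z\in I$, so $a<p_0$. ■

## 6 Conclusion

The characterization of BS rests on two facts. A flat profit curve makes the seller indifferent among prices, and a price density $1/p$ makes nature indifferent to the demand at those prices. What remains is the mass nature places at the highest valuation. For small neighborhoods its coefficient in regret is close to $1-2p_0$, which explains the threshold $\frac12$.

The argument uses the additive form (3) of a contamination neighborhood. We have not extended it to Prohorov neighborhoods, in which nature can also shift every valuation slightly.

## References

Anunrojwong, J., S. R. Balseiro & O. Besbes. 2022. "On the Robustness of Second-Price Auctions in Prior-Independent Mechanism Design." arXiv:2204.10478.

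Bergemann, D. & K. Schlag. 2005. "Robust Monopoly Pricing: The Case of Regret." Manuscript, January version. All proposition numbers cited above refer to this version.

Bergemann, D. & K. Schlag. 2008. "Pricing without Priors." *Journal of the European Economic Association* 6:560–569.

Bergemann, D. & K. Schlag. 2011. "Robust Monopoly Pricing." *Journal of Economic Theory* 146:2527–2543.

Chen, Z., Z. Hu & R. Wang. 2021. "Screening with Limited Information: A Dual Perspective and A Geometric Approach." Optimization Online. Revised version in *Operations Research*, doi:10.1287/opre.2022.0016.

Hartline, J. 2026. "Robustness in Mechanism Design." arXiv:2610.01805.

Hodges, J. L. & E. L. Lehmann. 1952. "The Use of Previous Experience in Reaching Statistical Decisions." *Annals of Mathematical Statistics* 23:396–407.

Milgrom, P. & I. Segal. 2002. "Envelope Theorems for Arbitrary Choice Sets." *Econometrica* 70:583–601.
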